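\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\kmed}{\mathsf{kmed}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\w}[1]{\underline{#1}}

\title{A Sliding-Window Analysis of Local Search for $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A metric $k$-median solution that cannot be improved by exchanging up to $t$
facilities costs at most $3+2/t$ times the optimum. This theorem is due to
Arya et al., and its standard proof to Gupta and Tangwongsan. That proof cuts
the facilities into blocks, tests small and large blocks with different kinds
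of swaps, and takes a weighted sum of the resulting inequalities.

\medskip\noindent
We prove the theorem with $k$ test swaps that are given by a single formula
and added without weights. The swaps come from sliding a window around a
cycle, and the argument is the same for every $t\ge1$. The same swaps yield
Gupta and Tangwongsan's guarantees for the $\ell_p$-norm objective:
$(3+2/t)p$, here for all real $p\ge1$, and $5+4/t$ for $p=2$. A short example
gives their lower bound of $2p$, for every $t$.
\end{abstract}

\section{Introduction}

Swapping facilities until no swap helps is perhaps the most natural algorithm
for the $k$-median problem. Arya et al.~\cite{AGKMMP04} proved that its local
optima are $5$-approximate when facilities are swapped one at a time, and
$(3+2/t)$-approximate when up to $t$ are swapped at once. Gupta and
Tangwongsan~\cite{GT08} found a simpler proof, and extended it to the problem
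of minimizing the $\ell_p$-norm of the connection costs.

This paper simplifies the analysis further.
\begin{itemize}
\item We give a self-contained proof of the $(3+2/t)$ bound
  (Theorem~\ref{thm:kmed}). It consists of one fact about the test swaps and
  one estimate per client. The bound of $5$ is the case $t=1$.
\item With the same swaps, we obtain the $\ell_p$-norm guarantees
  of~\cite{GT08} with the same constants (Theorem~\ref{thm:lp}). We also give
  a short proof that linear growth in $p$ is unavoidable
  (Theorem~\ref{thm:lower}).
\end{itemize}
We do not revisit the problems with opening costs from the last section
of~\cite{GT08}.

\paragraph{Technical Ideas.}
Our starting point is taken from~\cite{GT08} and from Kanungo et
al.~\cite{KMNPSW04}: give each optimal facility a \emph{backup}, its nearest
facility in the local optimum, and test only those swaps after which every
optimal facility is open or has its backup open. The difficulty is to find
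such swaps that open all optimal facilities equally often, and close no local
facility more than $1+1/t$ times as often.

The proof in~\cite{GT08} groups the optimal facilities by their backup. A
group of size $s$ is matched with its backup and with $s-1$ local facilities
that back up nothing. If $s\le t$, this block is swapped whole. If $s>t$, one
uses $s(s-1)$ single swaps that spare the backup, each with weight $1/(s-1)$.
Each kind of block has its own cost lemma.

We instead lay the groups end to end around a cycle and let the swaps ignore
the group boundaries. A swap exchanges \emph{any} $t$ consecutive positions.
If every backup sits at the last position of its group, such a swap endangers
at most one backup, and one more position is enough to keep that backup open.
So each optimal facility is opened $t$ times, and each local facility is
closed at most $t+1$ times. The size of a group never enters the argument, so
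the two kinds of blocks, the second cost lemma and the weights all disappear.

\subsection{A Note on Running Time}

Our theorems concern exact local optima. The usual stopping
rule~\cite{AGKMMP04} gives polynomial time for fixed $t$ at an arbitrarily
small loss; see the remark after Theorem~\ref{thm:lp}. For $k$-median one can
read off more. Inequality~\eqref{eq:sum} holds for every solution $F$, so for
$t<k$ the best available swap removes at least a $t/k$ fraction of the amount
by which the cost exceeds $3+2/t$ times the optimum.

\subsection{Other Related Work}

\textbf{Analyses of Local Search.}
The simplest earlier proof that we know is the one in~\cite{GT08}. Its
single-swap case appears in~\cite[Section~9.2]{WS11}. That case classifies
local facilities by whether they back up zero, one or several optimal
facilities, and needs a count showing that there are enough of the first kind;
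neither step occurs below. The scheme of small and large blocks goes back
to~\cite{AGKMMP04} and recurs in later work such as~\cite{GN11,BCLP23}. Buhai
et al.~\cite{BCF26} recently deduced the less precise bound $3+O(\varepsilon)$,
for swaps of size $O(1/\varepsilon)$, from a more general theorem on
cross-free clusterings. Averaging over all placements of a window is an old
device, familiar from the shifting technique~\cite{HM85,Baker94}, but we have
not seen the swaps~\eqref{eq:swap} elsewhere.

\textbf{Better Approximations.}
Other algorithms now beat the factor $3$ for $k$-median. These include a
non-oblivious local search~\cite{CGHOS22} and the $1.95$-approximation stated
in~\cite{BCF26}; a recent preprint~\cite{OpenAI26} announces the optimal
factor $1+2/e+\varepsilon$. Our subject is only the analysis of the plain swap
algorithm.

\subsection{Organization of the Paper}

Section~\ref{sec:kmed} contains the entire proof for $k$-median.
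Section~\ref{sec:lp} applies it to $\ell_p$-norms and ends with the lower
bound.

\section{A Sliding-Window Analysis for $k$-Median}
\label{sec:kmed}

We are given finite sets $C$ of clients and $\cF$ of candidate facilities in a
space with metric $d$. The two sets may overlap or coincide. A \emph{solution}
is a set $F\subseteq\cF$ of size $k$, and its cost is
\[
  \kmed(F)=\sum_{j\in C} d(j,F), \qquad\text{where } d(x,F)=\min_{f\in F}d(x,f).
\]
A \emph{$t$-swap} replaces at most $t$ members of $F$ by equally many other
candidates, and $F$ is a \emph{local optimum} if no $t$-swap lowers its cost.

Fix a solution $F$ and an optimal solution $F^*$. We assume $t<k$, since
otherwise $F^*$ is one swap away from $F$ and every local optimum is optimal.

\subsection{A Cyclic Set of Test Swaps}

For $f^*\in F^*$, let $\eta(f^*)$ be a facility of $F$ nearest to $f^*$. List
$F^*$ as $f^*_1,\dots,f^*_k$ so that the facilities with a common image under
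$\eta$ form a consecutive \emph{run}. If a run ends at position $m$, name its
image $f_m$. Different runs have different images, so no facility is named
twice. Give the remaining indices to the remaining facilities of $F$ in any
order. Reading indices modulo $k$, we have for every $m$
\begin{equation}
  \label{eq:run}
  \eta(f^*_m)=f_m \qquad\text{or}\qquad \eta(f^*_m)=\eta(f^*_{m+1}).
\end{equation}

For $i=1,\dots,k$, the $i$th test swap overwrites the $t+1$ entries
$f_i,\dots,f_{i+t}$ of $F$, and produces
\begin{equation}
  \label{eq:swap}
  F_i=\bigl\{\,\eta(f^*_i),\quad f^*_{i+1},\dots,f^*_{i+t},\quad
  f_{i+t+1},\dots,f_{i+k-1}\,\bigr\}.
\end{equation}
Figure~\ref{fig:swaps} shows an example. The set $F_i$ has at most $k$
elements, of which at most $t$ lie outside $F$. If it has fewer than $k$, we
can fill it up from $F$ without raising its cost. Hence \emph{if $F$ is a
local optimum, then no $F_i$ is cheaper than $F$}.

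\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc|c|cc}
m & 1&2&3&4&5&6\\
\eta(f^*_m) & f_3&f_3&f_3&f_4&f_6&f_6\\ \hline
F_1 & \w{f_3}&\w{f^*_2}&\w{f^*_3}&f_4&f_5&f_6\\
F_2 & f_1&\w{f_3}&\w{f^*_3}&\w{f^*_4}&f_5&f_6\\
F_3 & f_1&f_2&\w{f_3}&\w{f^*_4}&\w{f^*_5}&f_6\\
F_4 & f_1&f_2&f_3&\w{f_4}&\w{f^*_5}&\w{f^*_6}\\
F_5 & \w{f^*_1}&f_2&f_3&f_4&\w{f_6}&\w{f^*_6}\\
F_6 & \w{f^*_1}&\w{f^*_2}&f_3&f_4&f_5&\w{f_6}
\end{array}
\]
\caption{The test swaps for $k=6$, $t=2$ and runs of lengths $3,1,2$. Each
column is overwritten $t+1$ times (underlined), $t$ of them by its optimal
facility.}
\label{fig:swaps}
\end{figure}

\begin{fact}
  \label{fact:backup}
  For every $f^*\in F^*$, each $F_i$ contains $f^*$ or $\eta(f^*)$. In
  particular, $d(f^*,F_i)\le d(f^*,F)$.
\end{fact}

\begin{proof}
  If $f^*\notin F_i$, then $f^*=f^*_m$ for some $m$ with $i+t<m\le i+k$.
  Applying~\eqref{eq:run} repeatedly shows that $\eta(f^*_m)$ is one of
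  $f_m,\dots,f_{i+k-1}$, or else equals $\eta(f^*_{i+k})=\eta(f^*_i)$. All of
  these lie in $F_i$.
\end{proof}

\subsection{Bounding the Cost of a Local Optimum}

Write $A_j=d(j,F)$ and $O_j=d(j,F^*)$. We follow one client through all $k$
swaps.

\begin{lemma}
  \label{lem:client}
  Every client $j$ satisfies
  \[
    \sum_{i=1}^k \bigl(d(j,F_i)-A_j\bigr)\;\le\; t\,(O_j-A_j)+(t+1)\cdot 2O_j .
  \]
\end{lemma}

\begin{proof}
  Let $f_a$ and $f^*_b$ be nearest to $j$ in $F$ and in $F^*$. By
  Fact~\ref{fact:backup} and the triangle inequality, for every $i$,
  \[
    d(j,F_i)\;\le\; O_j+d(f^*_b,F_i)\;\le\; O_j+d(f^*_b,F)\;\le\; A_j+2O_j .
  \]
  Outside the $t+1$ indices $I=\{a-t,\dots,a\}$ we have $f_a\in F_i$, and so
  $d(j,F_i)\le A_j$. For the $t$ indices $I^*=\{b-t,\dots,b-1\}$ we have
  $f^*_b\in F_i$, and so $d(j,F_i)\le O_j$. Together, these three bounds give
  \begin{equation}
    \label{eq:one}
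    d(j,F_i)-A_j\;\le\;\ind{i\in I^*}\,(O_j-A_j)+\ind{i\in I}\cdot 2O_j ,
  \end{equation}
  where for $i\in I\cap I^*$ we use that the last term is non-negative. Now
  sum over $i$.
\end{proof}

Adding up over all clients, we get
\begin{equation}
  \label{eq:sum}
  \sum_{i=1}^k\bigl(\kmed(F_i)-\kmed(F)\bigr)\;\le\;(3t+2)\,\kmed(F^*)-t\,\kmed(F).
\end{equation}
At a local optimum the left side is non-negative, and the theorem follows.

\begin{theorem}[\cite{AGKMMP04}]
  \label{thm:kmed}
  For every $t\ge1$, every local optimum $F$ under $t$-swaps satisfies
  $\kmed(F)\le(3+2/t)\,\kmed(F^*)$. In particular, single swaps give a
  $5$-approximation.
\end{theorem}

\section{The $\ell_p$-Norm $k$-Facility Location Problem}
\label{sec:lp}

Now fix a real $p\ge1$, and let the cost of a solution be
\[
  \Phi_p(F)=\Bigl(\sum_{j\in C}d(j,F)^p\Bigr)^{1/p}.
\]
In this section, local optimality and the optimal solution $F^*$ refer to
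$\Phi_p$. We abbreviate $A=\Phi_p(F)$ and $O=\Phi_p(F^*)$.

\subsection{Analyzing the Same Test Swaps}

Again assume $t<k$. The construction of the sets $F_i$ did not involve the
objective. Raising the three bounds in the proof of Lemma~\ref{lem:client} to
the power $p$ replaces~\eqref{eq:one} by
\[
  d(j,F_i)^p-A_j^p\;\le\;\ind{i\in I^*}\,(O_j^p-A_j^p)
  +\ind{i\in I}\,\bigl((A_j+2O_j)^p-A_j^p\bigr).
\]
We sum over $i$ and $j$ and, as in~\cite{GT08}, apply Minkowski's inequality
in the form $\sum_j(A_j+2O_j)^p\le(A+2O)^p$. At a local optimum this gives
\begin{equation}
  \label{eq:lp}
  0\;\le\;\sum_{i=1}^k\bigl(\Phi_p(F_i)^p-A^p\bigr)
  \;\le\; t\,(O^p-A^p)+(t+1)\bigl((A+2O)^p-A^p\bigr).
\end{equation}
It remains to solve this inequality for $A$.

\begin{claim}
  \label{claim:solve}
  Let $A,O\ge0$ and $c>0$ satisfy $A^p-O^p\le c\,\bigl((A+2O)^p-A^p\bigr)$.
  Then $A\le(1+2c)\,p\,O$. If $p=2$, then $A\le(1+4c)\,O$.
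\end{claim}

\begin{proof}
  For $p=2$ the hypothesis reads $(A-O)(A+O)\le 4c\,O\,(A+O)$, which gives the
  second statement. In general, define $\lambda>1$ by $\lambda^p=1+1/c$.
  Dividing the hypothesis by $c$ and rearranging gives the first inequality in
  \[
    (\lambda A)^p\;\le\;(A+2O)^p+(\lambda O)^p-O^p
    \;\le\;\bigl(A+2O+(\lambda-1)O\bigr)^p .
  \]
  The second holds because, for $h=(\lambda-1)O$, the difference $(x+h)^p-x^p$
  is non-decreasing in $x\ge0$; compare $x=O$ with $x=A+2O$. Taking $p$th
  roots, we get $\frac{\lambda-1}{\lambda+1}\,A\le O$. Finally, write
  $\lambda=e^{2y}$. Since $\tanh$ is concave on $[0,\infty)$ and vanishes
  at~$0$,
  \[
    \frac{\lambda-1}{\lambda+1}=\tanh y\;\ge\;\frac{\tanh(py)}{p}
    =\frac1p\cdot\frac{\lambda^p-1}{\lambda^p+1}=\frac{1}{(1+2c)\,p}. \qedhere
  \]
\end{proof}

By~\eqref{eq:lp}, the claim applies with $c=1+1/t$. This proves the following
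theorem.\footnote{The bound $(3+2/t)p$ is stated in the $t$-swap theorem
of~\cite{GT08} for $p=1$ and $p\ge2$. The calculation given there uses
$e^{1-x}\le e(1-x)$, which fails for $x\ne0$. Claim~\ref{claim:solve} confirms
that the stated bound is nevertheless correct.}

\begin{theorem}[cf.~\cite{GT08}]
  \label{thm:lp}
  For every $t\ge1$ and every real $p\ge1$, every local optimum $F$ of
  $\Phi_p$ under $t$-swaps satisfies
  $\Phi_p(F)\le(3+2/t)\,p\cdot\Phi_p(F^*)$. For $p=2$ it satisfies
  $\Phi_2(F)\le(5+4/t)\,\Phi_2(F^*)$.
\end{theorem}

For single swaps the two factors are $5p$ and $9$. With $n\ge2$ clients and
$p=\log_2 n$, the cost $\Phi_p(F)$ lies between $\max_j d(j,F)$ and twice that
value, so a local optimum of $\Phi_p$ is a $10\log_2 n$-approximation for
$k$-center.

\paragraph{Remark on Stopping Early.}
Let $0<\delta\le1/4$, and stop the search once no swap lowers $\Phi_p^p$ by
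more than a $\delta/k$ fraction. Then~\eqref{eq:lp} holds with $-\delta A^p$
in place of $0$. Either $A^p\le2O^p$, and so $A\le2O$, or
$\delta A^p\le2\delta(A^p-O^p)$, and so Claim~\ref{claim:solve} applies with
$c=(t+1)/(t-2\delta)$. The guarantees therefore worsen by a factor of at most
$1/(1-2\delta)$.

\subsection{An Asymptotically Tight Example}

Gupta and Tangwongsan present their lower bound on a torus, for single swaps.
A subdivided complete bipartite graph handles all $t$ at once. We claim no
novelty for this type of instance; for $k$-median,
compare~\cite[Appendix~A]{CGHOS22}. As in the torus example, the clients are
distinct from the candidate facilities.

\begin{theorem}[cf.~\cite{GT08}]
  \label{thm:lower}
  For every $t\ge1$ and $p\ge1$, some instance has a local optimum $F$ under
  $t$-swaps with $\Phi_p(F)=2p\cdot\Phi_p(F^*)>0$.
\end{theorem}

\begin{proof}
  Let $\alpha=2p$ and take an integer $k\ge t\alpha^p$. There are $2k$
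  candidates, forming the sets $F=\{f_1,\dots,f_k\}$ and
  $F^*=\{f^*_1,\dots,f^*_k\}$. For each pair $(a,b)$ create a client, joined
  to $f_a$ by an edge of length $\alpha$ and to $f^*_b$ by an edge of length
  $1$, and use the shortest-path metric. A path from this client to any other
  candidate has at least three edges, not all of length $1$, so its length is
  at least $\alpha+2$. Every client pays $\alpha$ in $F$ and pays the least
  possible amount, $1$, in $F^*$. Thus $F^*$ is optimal and the ratio is $2p$.

  Now swap $s\le t$ facilities of $F$ for $s$ facilities of $F^*$. The $sk$
  clients adjacent to a newly opened facility pay $1$. Another $s(k-s)$
  clients have no open neighbor and pay at least $\alpha+2$. The rest still
  pay $\alpha$. Since $(\alpha+2)^p=(1+1/p)^p\alpha^p\ge2\alpha^p$, the change
  in $\Phi_p^p$ is at least
  \[
    s(k-s)\,\alpha^p-sk\,(\alpha^p-1)\;=\;s\,(k-s\alpha^p)\;\ge\;0 .
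  \]
  Hence $F$ is a local optimum.
\end{proof}

{\footnotesize
\begin{thebibliography}{KMN{\etalchar{+}}04}

\bibitem[AGK$^+$04]{AGKMMP04}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit.
Local search heuristics for $k$-median and facility location problems.
\emph{SIAM J. Comput.}, 33(3):544--562, 2004.

\bibitem[Bak94]{Baker94}
B.~S. Baker.
Approximation algorithms for NP-complete problems on planar graphs.
\emph{J. ACM}, 41(1):153--180, 1994.

\bibitem[BCF$^+$26]{BCF26}
R.-D. Buhai, V.~Cohen-Addad, H.~Fleischmann, A.~Gupta, A.~Jub\'es Monforte,
M.~R. Pittu, M.~Stouras, O.~Svensson, and L.~Vogl.
A better-than-2 approximation for $k$-median, Part II: Stable instances.
arXiv:2610.17172, 2026.

\bibitem[BCLP23]{BCLP23}
L.~Beretta, V.~Cohen-Addad, S.~Lattanzi, and N.~Parotsidis.
Multi-swap $k$-means++. arXiv:2309.16384, 2023.

\bibitem[CGH$^+$22]{CGHOS22}
V.~Cohen-Addad, A.~Gupta, L.~Hu, H.~Oh, and D.~Saulpic.
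An improved local search algorithm for $k$-median.
In \emph{SODA}, 2022. arXiv:2111.04589.

\bibitem[GN11]{GN11}
I.~L. G{\o}rtz and V.~Nagarajan.
Locating depots for capacitated vehicle routing. arXiv:1103.0985, 2011.

\bibitem[GT08]{GT08}
A.~Gupta and K.~Tangwongsan.
Simpler analyses of local search algorithms for facility location.
arXiv:0809.2554, 2008.

\bibitem[HM85]{HM85}
D.~S. Hochbaum and W.~Maass.
Approximation schemes for covering and packing problems in image processing
and VLSI. \emph{J. ACM}, 32(1):130--136, 1985.

\bibitem[KMN$^+$04]{KMNPSW04}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and
A.~Y. Wu.
A local search approximation algorithm for $k$-means clustering.
\emph{Comput. Geom.}, 28(2--3):89--112, 2004.

\bibitem[Ope26]{OpenAI26}
OpenAI.
The approximation threshold for metric $k$-median.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[WS11]{WS11}
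D.~P. Williamson and D.~B. Shmoys.
\emph{The Design of Approximation Algorithms}.
Cambridge University Press, 2011.

\end{thebibliography}
}

\end{document}
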